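\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\hrho}{\hat\rho}
\newcommand{\hh}{\hat h}
\newcommand{\sumO}{\sum\nolimits^{O}}

\begin{document}

\title{Sharp eigen-convergence threshold of $k$NN graph Laplacians:\\
self-tuned affinity with few neighbors}
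\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-tuned graph affinity sets the kernel bandwidth of a pair of points to a mean $\phi$ of their $k$-nearest neighbor ($k$NN) distances. Such affinities are used with a small fixed $k$, whereas their convergence theory requires $k\gg\log N$. For $N$ i.i.d.\ samples on a $d$-dimensional manifold, we determine how many neighbors are needed for the spectrum of the graph Laplacian to converge. The answer is governed by $\phi$. For the Gaussian kernel with the geometric mean, which is the affinity of Zelnik-Manor and Perona, there is a sharp threshold at $k_*=\log N/(d\log\log N)$. Above it, eigenvalues converge and eigenvectors converge uniformly. Below it, $N^{1-k/k_*+o(1)}$ spurious eigenvalues tend to zero, so this affinity is spectrally inconsistent for every fixed $k$. For the harmonic mean and the minimum, the threshold is $2k_*$. For the arithmetic mean and the maximum, there is no threshold when $d\ge3$: convergence holds even with $k=1$. These statements follow from one criterion, which covers every mean, every dimension and every stretched exponential kernel.
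\end{abstract}

\section{Introduction}

Spectral clustering and spectral embedding represent a dataset by the first eigenvectors of a graph Laplacian. When the data are unevenly distributed, it is common to let each point choose its own length scale. Given samples $x_1,\dots,x_N\in\R^m$, let $R_i$ be the distance from $x_i$ to its $k$-th nearest neighbor among the other samples. We study the affinity
\begin{equation}\label{eq:W}
W_{ij}=\exp\Big(-\Big(\frac{\|x_i-x_j\|}{\sigma\,\phi(R_i,R_j)}\Big)^{\tau}\Big),\qquad i\ne j,
\end{equation}
where $\sigma,\tau>0$ are fixed and $\phi$ is a mean of two numbers. The choice $\tau=2$, $\sigma=1$, $\phi(u,v)=\sqrt{uv}$ is the self-tuned affinity of Zelnik-Manor and Perona \cite{ZP}, who used it with $k=7$.

Cheng, Tan and Wu \cite{CTW} studied the family with a general $\phi$ on manifold data. They proved pointwise convergence of the graph Laplacian at the rate $N^{-2/(d+6)}$, up to a logarithm, with $k\sim N^{6/(d+6)}$. In that regime all smooth means give the same limit and the same rate. Their spectral embedding experiment, however, also takes $k=7$. This leaves open whether the eigenvectors converge with so few neighbors, and whether the choice of mean then matters.

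We answer both questions. For the Gaussian kernel, the results are as follows (see also Table \ref{tab}).
\begin{itemize}
\item With the geometric mean, the spectrum converges if $k\ge(1+\epsilon)k_*$ and collapses to zero if $k\le(1-\epsilon)k_*$, where $k_*=\log N/(d\log\log N)$. The collapse occurs for every fixed $k$, on every manifold and for every density in our setting. With the harmonic mean or the minimum, the threshold doubles.
\item With the arithmetic mean, any power mean of positive exponent, or the maximum, the spectrum converges for every $k\ge1$ when $d\ge3$. The limit is a constant multiple of the operator found in \cite{CTW}. No sample is discarded, and the eigenvectors converge uniformly over all $N$ samples.
\item Below the threshold, for $d\ge3$, the spectral embedding sends all but $o(N)$ samples to a vanishing neighborhood of one point. The heat semigroup nevertheless converges to the correct limit.
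\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
mean $\phi$ & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
arithmetic, quadratic, maximum & $k\sigma\asymp\sqrt{\log N}$ & $k\sigma^2\asymp1$ & none\\
geometric & \multicolumn{3}{c}{$k=(1+o(1))\log N/(d\log\log N)$}\\
harmonic, minimum & \multicolumn{3}{c}{$k=(2+o(1))\log N/(d\log\log N)$}\\
\bottomrule
\end{tabular}
\caption{Threshold between collapse and eigen-convergence for $\tau=2$.}\label{tab}
\end{table}

The failure of the geometric mean is caused by groups of $k+1$ samples that happen to lie unusually close together. Their $k$NN distances are tiny, and the geometric mean passes this on to every edge that leaves the group. With the arithmetic mean, the other endpoint of the edge keeps the bandwidth large.

\textbf{Notation.}
We write w.h.p.\ for ``with probability tending to one''. The volume of the unit ball of $\R^d$ is $\alpha_d$, and $y^1,\dots,y^d$ are the coordinates of $y\in\R^d$. Vectors in $\R^N$ are identified with functions on the sample, and $\|u\|_r=(N^{-1}\sum_i|u_i|^r)^{1/r}$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

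\subsection{Related works}

\paragraph{$k$NN and self-tuned graph Laplacians.}
The limiting operator of $k$NN graphs was identified in \cite{THJ}. For self-tuned kernels, convergence of the operator and of the Dirichlet form on a fixed test function was proved in \cite{ChengHTWu}, and the pointwise rate was improved in \cite{CTW}. Clustering guarantees for local scaling with a growing number of neighbors appear in \cite{Arias}. Eigen-convergence for the classical $k$NN graph was proved in \cite{CGT}, with $k$ at least of order $\log N$. That order is needed for the classical graph to be connected; see \cite{BBSW} for the plane. Our thresholds lie below it. The obstruction in \cite{BBSW} is a group of $k+1$ points inside an empty annulus, and our lower bound uses a multiscale version of this configuration. For kernels of fixed bandwidth, eigen-convergence is much better understood \cite{ChengNWu,GLV,Divol}.

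\paragraph{Stochastic homogenization.}
For bounded $k$ there is no local averaging, and the limit arises by homogenization. Graphs of fixed range on Poisson points in Euclidean domains were treated in \cite{BC} and, with optimal spectral rates on the percolation cluster, in \cite{AV}. Faggionato \cite{Fag} proved convergence of resolvents and semigroups for general stationary point processes in $\R^d$. Theorem \ref{thm:below}(i) is a manifold counterpart of her result for our model. For random conductances on $\Z^d$, spectral homogenization holds under an inverse moment condition \cite{FHS}, and heavy tails cause localization \cite{Flegel}. From \cite{ADS,FHS} we take the idea of combining inverse moments with the Sobolev inequality. We also use correctors and oscillating test functions \cite{JKO}, and Stampacchia's truncation \cite{Stam}. To our knowledge, the dependence on $\phi$, the thresholds, and the eigen-convergence of self-tuned Laplacians with $k=o(\log N)$ are new.

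\subsection{Preliminaries}

\paragraph{Graph Laplacians.}
Put $h=(k/(\alpha_dN))^{1/d}$ and $\hrho_i=R_i/h$. Set $W_{ii}=w_0$, where $w_0\in\{0,1\}$ is fixed, and $D_i=\sum_jW_{ij}$. For $\beta,\theta\in\{0,1\}$ define
\[
\pi_i=\hrho_i^{\,2\beta}(D_i/k)^\theta,\qquad
L_N=\frac1{kh^2}\,\mathrm{diag}(\pi)^{-1}(D-W).
\]
Up to deterministic factors, $\beta=0$ gives the usual un-normalized and random-walk Laplacians, and $\beta=1$ gives $-L_{\rm un}$ and $-L_{\rm rw}$ of \cite{CTW}. (There a sample counts as its own neighbor, which shifts $k$ by one.) We treat the four cases together. The matrix $L_N$ is associated with the form and inner product
\[
\sE_N(u)=\frac1{2Nkh^2}\sum_{i,j}W_{ij}(u_i-u_j)^2,\qquad
\langle u,v\rangle_\pi=\frac1N\sum_i\pi_iu_iv_i .
\]
Its eigenvalues are $0=\lambda_{N,1}<\lambda_{N,2}\le\cdots$, with $\pi$-orthonormal eigenvectors $v_{N,l}$.

\paragraph{Poisson model.}
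Let $\omega$ be a Poisson process on $\R^d$ of intensity $k/\alpha_d$, and let $\PP_0$ be the law of $\omega\cup\{0\}$. For $x\in\omega$, let $R(x)$ be its $k$NN distance. Let $W_\sigma(x,y)$ be the affinity \eqref{eq:W} on $\omega$. Sums over $y$ run over the other points of the process. We use the Mecke formula \cite{LP},
\[
\E\sum_{x\in\omega}F(x,\omega)=\frac k{\alpha_d}\int\E F(x,\omega\cup\{x\})\,dx,
\]
and the ergodic theorem in the form of \cite[Proposition 3.1]{Fag}: for fixed $k$ and $F\in L^1(\PP_0)$, almost surely,
\begin{equation}\label{eq:ergodic}
\lim_{\epsilon\to0}\frac{\alpha_d\epsilon^d}k\sum_{x\in\omega}g(\epsilon x)F(\omega-x)=\E_0F\int g
\qquad\text{for all }g\in C_c(\R^d).
\end{equation}

\section{Extremes of the $k$NN bandwidth}

\subsection{Assumptions on data and graph affinity}

The following assumptions are in force throughout.

\begin{assumption}[Data]
$\sM\subset\R^m$ is a smooth compact connected submanifold without boundary, of dimension $d\ge1$. The samples are i.i.d.\ with law $\mu=p\,dV$, where $p\in C^1(\sM)$ is positive.
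\end{assumption}

\begin{assumption}[Mean]
The function $\phi:(0,\infty)^2\to(0,\infty)$ is symmetric and nondecreasing in each variable, with $\phi(cu,cv)=c\,\phi(u,v)$ for $c>0$ and $\phi(1,1)=1$.
\end{assumption}

\begin{assumption}[Number of neighbors]
Either $k\ge1$ is fixed, or $k\to\infty$. In both cases $k\le N^{1-\zeta}$ for some $\zeta\in(0,1)$ and all large $N$.
\end{assumption}

No differentiability of $\phi$ is needed. Every mean lies between $\min$ and $\max$, and satisfies $\phi(1,ct)\ge c\,\phi(1,t)$ for $c\le1$. What matters below is the behavior of $\phi(1,t)$ as $t\to0$.

\begin{exmp}\label{ex:means}
Consider the power means $((u^q+v^q)/2)^{1/q}$, $q\in[-\infty,\infty]$. If $q>0$, then $\phi(1,0+)>0$. For the geometric mean ($q=0$), $\phi(1,t)=t^{1/2}$. If $q<0$, then $\phi(1,t)\asymp t$.
\end{exmp}

\subsection{The isolation index}

\begin{definition}
Let $T=(\log N)/k$. For $s\ge0$, the isolation index is
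\[
\Theta_N(s)=\frac1{\log N}\bigg(\frac{T^{1/d}}{\sigma\,\phi(1,e^{-sT/d})}\bigg)^{\tau}.
\]
\end{definition}

The index is nondecreasing in $s$. To motivate it, measure lengths in units of the typical $k$NN distance and suppose that $T$ is large. The largest empty balls have radius of order $T^{1/d}$, and about $N^{1-s}$ samples have $k$NN distance as small as $e^{-sT/d}$. If such a sample sits in such a ball, its affinity to ordinary samples is about $N^{-c\Theta_N(s)}$. The low eigenvalues of $D-W$ should be of order $kh^2$, a fixed negative power of $N$. One therefore expects a transition when $\Theta_N(1)$ is of order one.

\section{Graph Laplacian eigen-convergence}\label{sec:main}

\subsection{Limiting manifold operators}

For fixed $k$, define
\begin{align}
a(\sigma)&=\inf_{\chi}\frac1{2k}\E_0\sum_yW_\sigma(0,y)\big(y^1+\chi(\omega-y)-\chi(\omega)\big)^2,\label{eq:a}\\
b(\sigma)&=\E_0\Big[R(0)^{2\beta}\Big(\frac{w_0+\sum_yW_\sigma(0,y)}k\Big)^\theta\Big],\notag
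\end{align}
where the infimum is over bounded measurable $\chi$. For $k\to\infty$, define instead
\[
a(\sigma)=\frac1{2\alpha_d}\int_{\R^d}e^{-(|y|/\sigma)^\tau}(y^1)^2dy,\qquad
b(\sigma)=\Big(\frac1{\alpha_d}\int_{\R^d}e^{-(|y|/\sigma)^\tau}dy\Big)^\theta .
\]
The constants $a=a(\sigma)$ and $b=b(\sigma)$ do not depend on $\sM$ or $p$. The limiting form and inner product are
\[
\sE(f)=a\int_\sM|\nabla f|^2p^{1-2/d}dV,\qquad
\langle f,g\rangle=b\int_\sM fg\,p^{1-2\beta/d}dV,
\]
and the associated operator is
\[
\sL f=-\frac ab\,p^{2\beta/d-1}\operatorname{div}\big(p^{1-2/d}\nabla f\big).
\]
For $\beta=1$ it is $-a/b$ times the operator $\sL_p=\Delta+(1-\frac2d)\frac{\nabla p}p\cdot\nabla$ of \cite{CTW}. We denote its eigenvalues by $\lambda_1\le\lambda_2\le\cdots$. When $a>0$, its eigenfunctions are $C^1$ by elliptic regularity.

\subsection{Convergence and collapse}

\begin{theorem}[Eigen-convergence]\label{thm:conv}
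There is $c_0=c_0(d,\tau)>0$ with the following property. Suppose that $\limsup_N\Theta_N(s)<c_0$ for some $s>1$. Then $a,b\in(0,\infty)$, and for every fixed $l$, in probability,
\[
\lambda_{N,l}\to\lambda_l,\qquad
\inf_{\psi_1,\dots,\psi_l}\ \max_{j\le l}\ \max_{i\le N}|v_{N,j}(x_i)-\psi_j(x_i)|\to0 .
\]
The infimum is over orthonormal systems with $\sL\psi_j=\lambda_j\psi_j$.
\end{theorem}

\begin{theorem}[Collapse]\label{thm:collapse}
Let $s\in[0,1)$, $\epsilon\in(0,1-s)$ and $A>0$. There is $C_0=C_0(d,\tau,\epsilon,A)$ such that, if $\liminf_N\Theta_N(s)>C_0$, then w.h.p.\ $L_N$ has at least $N^{1-s-\epsilon}$ eigenvalues in $[0,N^{-A}]$.
\end{theorem}

We say that the spectrum \emph{converges} if the conclusion of Theorem \ref{thm:conv} holds. It \emph{collapses} if $\lambda_{N,l}\to0$ in probability for every fixed $l$.

\begin{corollary}[Thresholds]\label{cor}
(i) Suppose that $\phi(1,t)=t^{\gamma+o(1)}$ as $t\to0$, with $\gamma>0$, and let
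\[
k_*=\frac{\tau\gamma}d\,\frac{\log N}{\log\log N}.
\]
For all $d\ge1$ and $\sigma>0$, the spectrum converges if $\liminf k/k_*>1$ and collapses if $\limsup k/k_*<1$.

(ii) Suppose that $\phi(1,0+)>0$. If $d>\tau$, the spectrum converges for every $k\ge1$ and $\sigma>0$. If $d\le\tau$, it converges when $k\sigma^d\ge C(\log N)^{1-d/\tau}$ and collapses when $k\sigma^d\le c(\log N)^{1-d/\tau}$, where $c,C$ depend only on $(d,\tau,\phi)$.
\end{corollary}

\begin{proof}
If $T$ stays bounded, then $\Theta_N(s)\to0$ for every $s$. In case (i), if $T\to\infty$ and $s>0$, then
\begin{equation}\label{eq:logTheta}
\log\Theta_N(s)=\Big((s+o(1))\frac{k_*}k-1\Big)\log\log N .
\end{equation}
Apply the two theorems with $s$ close to $1$. In case (ii), use
\[
\Theta_N(0)=\Big(\frac{(\log N)^{1-d/\tau}}{k\sigma^d}\Big)^{\tau/d},\qquad
\Theta_N(s)\le\phi(1,0+)^{-\tau}\,\Theta_N(0).\qedhere
\]
\end{proof}

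Table \ref{tab} is the case $\tau=2$, with the means of Example \ref{ex:means}.

\begin{remark}[A choice that works in every dimension]
With the arithmetic mean and any $\tau<1$, the spectrum converges for all $d$, $k$ and $\sigma$. Neither the affinity nor the eigenvectors, up to normalization, require knowledge of $d$.
\end{remark}

\begin{remark}[Size of the threshold]
The threshold grows very slowly: $\log N/\log\log N$ is still below $7$ at $N=10^9$. The inconsistency is an asymptotic statement, and does not conflict with the good performance of $k=7$ reported in \cite{ZP,CTW}.
\end{remark}

\subsection{Proof overview}\label{sec:overview}

Theorem \ref{thm:collapse} is proved by constructing many nearly isolated groups of $k+1$ samples. The proof of Theorem \ref{thm:conv} has three steps. Both use the scale invariance of \eqref{eq:W} to compare the sample, in a chart, with the Poisson model (Appendix \ref{app:poisson}).

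We first remove the randomness. The proofs use countably many sequences of random variables, each of which is tight or converges in probability to a constant. Suppose that certain events have probability at least $\epsilon>0$ for infinitely many $N$. Along a subsequence, we can pick one outcome in each event so that the tight sequences stay bounded and the others converge to their limits. Indeed, bound the $n$-th tight sequence outside probability $\epsilon2^{-n-2}$, and treat the convergent ones by a diagonal argument. We call such a sequence of outcomes \emph{regular}. To prove a limit in probability, it suffices to prove it along some subsequence of every regular sequence. In the statements below a regular sequence is fixed, and constants may depend on it.

For uniformly bounded vectors $u_N$, we write $u_N\to f$ if $\lim_n\limsup_N\|u_N-g_n\|_1=0$ for continuous functions $g_n$ that converge to $f$ in $L^1(\mu)$. Since the empirical measure converges weakly to $\mu$, the choice of $g_n$ is irrelevant and $f$ is unique. Convergence on a coordinate cube is defined in the same way.

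\paragraph{$\bullet$ Step 1. Compactness and a Sobolev inequality.}
Each sample is compared with the nearest cell in which the samples are neither too sparse nor too crowded. The isolation index enters here.

\begin{proposition}\label{prop:sob}
Suppose that $\limsup\Theta_N(0)<c_0$.

(i) If $\|u_N\|_\infty$ and $\sE_N(u_N)$ are bounded, then $u_N\to f$ along a subsequence, for some $f$.

(ii) Suppose also that $\limsup\Theta_N(s)<c_0$ for some $s>0$, and let $1/r=1/2-\zeta/(8d)$. Then
\begin{equation}\label{eq:sob}
\min_{c\in\R}\|u-c\|_r\le C\,\sE_N(u)^{1/2}
\end{equation}
for all $u$ in a subspace of codimension $O(N^{1-s})$. If $s>1$, it thus holds for all $u$ when $N$ is large.
\end{proposition}

\paragraph{$\bullet$ Step 2. Convergence of the forms.}

\begin{proposition}\label{prop:gamma}
Suppose that $\limsup\Theta_N(0)<c_0$. Then $a,b\in(0,\infty)$, and the following hold.

(i) If $u_N\to f$ and $u_N'\to f'$, then $\langle u_N,u_N'\rangle_\pi\to\langle f,f'\rangle$.

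(ii) If $u_N\to f$ and $\sE_N(u_N)$ is bounded, then $f\in H^1(\sM)$ and $\sE(f)\le\liminf\sE_N(u_N)$.

(iii) For each $\epsilon>0$ there are linear maps $P_N:C^1(\sM)\to\R^N$ such that, for every $f$,
\[
\|P_Nf-f\|_\infty\to0,\qquad\limsup\sE_N(P_Nf)\le\sE(f)+\epsilon\|\nabla f\|_\infty^2 .
\]
\end{proposition}

\paragraph{$\bullet$ Step 3. From most samples to all samples.}

\begin{lemma}\label{lem:sup}
Assume the hypothesis of Theorem \ref{thm:conv}. Let $g$ be Lipschitz on $\sM$, and let $t_0,\bar\lambda>0$. There is $\nu_0>0$, depending on $t_0$ only through $\min(t_0,1)$, such that the following holds for large $N$. If $L_Nv=\lambda v$ with $\lambda\le\bar\lambda$, and $v>g+t_0$ on at most $\nu_0N$ samples, then $v\le g+2t_0$ on all samples.
\end{lemma}

Theorem \ref{thm:conv} follows from these statements and the min-max principle. All proofs are in Appendix \ref{app:main}.

\section{Theoretical extensions}\label{sec:ext}

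The next theorem describes the graph Laplacian below the threshold. Its hypothesis on $\Theta_N(0)$ does not involve $\phi$, and always holds if $d>\tau$. The proof is in Appendix \ref{app:ext}.

\begin{theorem}[Below the threshold]\label{thm:below}
Suppose that $\limsup\Theta_N(0)<c_0$.

(i) For all $g\in C(\sM)$ and $t>0$, $\|e^{-tL_N}g-e^{-t\sL}g\|_\pi\to0$ in probability.

(ii) If the spectrum collapses, then for all $l\ge2$ and $\epsilon>0$, the proportion of samples with $|v_{N,l}(x_i)|>\epsilon$ tends to zero in probability, although $\|v_{N,l}\|_\pi=1$.

(iii) If $\limsup\Theta_N(s)<c_0$ and $0<\epsilon<s\le1$, then $1/\lambda_{N,l}$ is tight for $l=\lceil N^{1-s+\epsilon}\rceil$.
\end{theorem}

\begin{remark}[Number of spurious eigenvalues]
In Corollary \ref{cor}(i), let $k/k_*\to s_*\in[0,1)$. By \eqref{eq:logTheta}, Theorem \ref{thm:collapse} applies for $s_*<s<1$ and Theorem \ref{thm:below}(iii) applies for $0<s<s_*$. Hence $L_N$ has $N^{1-s_*+o(1)}$ eigenvalues below $1/N$, where the $o(1)$ is in probability.
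\end{remark}

For the affinity of \cite{ZP} with fixed $k$ and $d\ge3$, diffusing a given function on the graph is therefore consistent, while the leading nontrivial eigenvectors are localized.

\section{Discussion}

\paragraph{The critical window.}
Corollary \ref{cor}(i) determines $k_*$ to first order only. When $\phi(1,0+)>0$ and $d\le\tau$, the threshold is determined up to a constant factor. Its exact value would require the most likely arrangement of samples around an empty region.

\paragraph{Rates and sparsification.}
Theorem \ref{thm:conv} gives no rate. For fixed $k$, a rate would call for quantitative homogenization in the spirit of \cite{AV}. We have also kept all entries of $W$. The tail of the kernel is what attaches isolated groups to the rest of the sample, so the results do not apply after truncating $W$ to a bounded number of neighbors.

\begin{thebibliography}{99}
\bibitem{ADS} S. Andres, J.-D. Deuschel and M. Slowik. Invariance principle for the random conductance model in a degenerate ergodic environment. \emph{Ann. Probab.} 43, 2015.
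\bibitem{Arias} E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. arXiv:0909.2353.
\bibitem{AV} S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. \emph{Found. Comput. Math.}, 2025.
\bibitem{BBSW} P. Balister, B. Bollob\'as, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. \emph{Adv. Appl. Probab.} 37, 2005.
\bibitem{BC} A. Braides and M. Caroccia. Asymptotic behavior of the Dirichlet energy on Poisson point clouds. arXiv:2203.16877.
\bibitem{CGT} J. Calder and N. Garc\'ia Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. arXiv:1910.13476.
\bibitem{CTW} X. Cheng, Y. Tan and N. Wu. Improved convergence rate of $k$NN graph Laplacians: differentiable self-tuned affinity. arXiv:2410.23212.
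\bibitem{ChengHTWu} X. Cheng and H.-T. Wu. Convergence of graph Laplacian with $k$NN self-tuned kernels. arXiv:2011.01479.
\bibitem{ChengNWu} X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875.
\bibitem{Divol} V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
\bibitem{Fag} A. Faggionato. Stochastic homogenization of random walks on point processes. arXiv:2009.08258.
\bibitem{Flegel} F. Flegel. Localization of the principal Dirichlet eigenvector in the heavy-tailed random conductance model. \emph{Electron. J. Probab.} 23, 2018.
\bibitem{FHS} F. Flegel, M. Heida and M. Slowik. Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. arXiv:1702.02860.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. Preprint, 2025.
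\bibitem{JKO} V. Jikov, S. Kozlov and O. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Stam} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier} 15, 1965.
\bibitem{THJ} D. Ting, L. Huang and M. Jordan. An analysis of the convergence of graph Laplacians. arXiv:1101.5435.
\bibitem{ZP} L. Zelnik-Manor and P. Perona. Self-tuning spectral clustering. \emph{Advances in Neural Information Processing Systems} 17, 2004.
\end{thebibliography}

\appendix

\section{Reduction to the Poisson model}\label{app:poisson}

\subsection{Moment bounds}

Let $t_{ij}=\|x_i-x_j\|/h$ and $S_i=k^{-1}\sum_{j\ne i}W_{ij}(1+t_{ij})^3$.

\begin{lemma}\label{lem:mom}
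(i) For every $n\ge1$, the norms $\|\hrho\|_n$, $\|S\|_n$ and $\|\pi\|_n$ are tight. In particular, $\max_i\hrho_i\le N^\epsilon$ w.h.p.\ for every $\epsilon>0$, and $\max_iR_i\to0$ in probability.

(ii) For every $\sigma'>0$, the quantity $k^{-1}\E_0\sum_y(1+R(0))^2W_{\sigma'}(0,y)(1+|y|)^4$ is bounded uniformly in $k$.

(iii) Let $P$ be a polynomial of degree at most two, and let $n\in\{0,2\}$. As $k\to\infty$, in $L^1(\PP_0)$,
\[
R(0)^n\to1,\qquad
\frac{R(0)^n}k\sum_yW_{\sigma'}(0,y)P(y)\to\frac1{\alpha_d}\int e^{-(|y|/\sigma')^\tau}P(y)\,dy .
\]
\end{lemma}

\begin{proof}
(i) A ball of radius $t\le\operatorname{diam}\sM$ centered on $\sM$ has $\mu$-measure comparable to $t^d$. The Chernoff bound gives $\PP(\hrho_i>t)\le e^{-ct^d}$ for $t\ge C$. Let $V_i=k^{-1}\sum_{j\ne i}(1+t_{ij})^{-d-1}$. Given $x_i$, this is a sum of independent variables in $[0,1]$ with bounded total mean. So $\hrho_i$ and $V_i$ have bounded moments of every order. Since $\phi\le\max$, for every $A>0$,
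\begin{equation}\label{eq:Wdom}
W_{ij}\le C_A(1+\hrho_i+\hrho_j)^A(1+t_{ij})^{-A}.
\end{equation}
Take $A=d+4$ and $Y_i=(1+\hrho_i)^{nA}$. Jensen's inequality gives
\[
S_i^n\le CV_i^{n-1}k^{-1}\sum_{j\ne i}(1+t_{ij})^{-d-1}(Y_i+Y_j).
\]
Using $V_i^{n-1}Y\le V_i^{2n-2}+Y^2$ and symmetry, we get $\sum_iS_i^n\le C\sum_i(V_i^{2n-1}+V_iY_i^2)$. The right side has mean $O(N)$. Finally, $\pi_i\le(1+\hrho_i)^2(1+S_i)$.

(ii) The bound \eqref{eq:Wdom} also holds in the Poisson model. In $\omega\cup\{0,y\}$, the radii $R(0)$ and $R(y)$ have moments bounded uniformly in $k$ and $y$. Apply the Mecke formula with $A=d+5$.

(iii) These radii tend to $1$ in probability as $k\to\infty$. By the Mecke formula and dominated convergence, we may replace $R(0)^nW_{\sigma'}(0,y)$ by $e^{-(|y|/\sigma')^\tau}$. The resulting sum has the stated mean and variance $O(1/k)$.
\end{proof}

\subsection{Charts and coupling}

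Let $\eta\in(0,1/4]$. An \emph{$\eta$-chart} at $o\in\sM$ is a $C^1$ diffeomorphism $\Phi$ from a neighborhood of $o$ onto a cube $Q=(-r_0,r_0)^d$, with $\Phi(o)=0$, which maps $\mu$ to Lebesgue measure and satisfies
\begin{equation}\label{eq:chart}
e^{-\eta}\le\frac{|\Phi(x)-\Phi(y)|}{p(o)^{1/d}\|x-y\|}\le e^\eta,\qquad
e^{-\eta}\le\frac{p(x)}{p(o)}\le e^\eta .
\end{equation}
To construct one, multiply normal coordinates at $o$ by $p(o)^{1/d}$. In these coordinates $\mu$ has a $C^1$ density $\tilde p$ with $\tilde p(0)=1$. Replace $y^1$ by $\int_0^{y^1}\tilde p(t,y^2,\dots,y^d)\,dt$. This map has Jacobian $\tilde p$, and its differential at $0$ is the identity. So \eqref{eq:chart} holds for all small $r_0$. We identify subsets of $Q$ with their preimages. For $O\subset Q$ and $\tilde f=f\circ\Phi^{-1}$,
\begin{equation}\label{eq:change}
\int_O|\nabla\tilde f|^2dy=e^{O(\eta)}\int_O|\nabla f|^2p^{1-2/d}dV .
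\end{equation}
By the Vitali covering theorem there are finitely many disjoint $\eta$-charts, with cubes $O\Subset O'\Subset Q$, such that the cubes $O$ have total measure at least $1-\eta$. We call this an \emph{$\eta$-packing}. We fix one for each $\eta=1/n$, $n\ge4$. We also fix finitely many $\frac14$-charts whose inner cubes $O$ cover $\sM$.

\begin{lemma}\label{lem:couple}
Given an $\eta$-chart, the sample can be coupled with the Poisson process $\omega$ and a random $\hh>0$ so that $\hh/h\to1$ in probability, and the images of the samples in the chart are exactly the points of $\hh\omega\cap Q$. For $O\Subset Q$, w.h.p., all distinct $x_i,x_j\in O$ with images $\hh x,\hh y$ satisfy
\begin{equation}\label{eq:sandwich}
e^{-\eta}\le\frac{\hh R(x)}{p(o)^{1/d}R_i}\le e^\eta,\qquad
W_{\sigma e^{-2\eta}}(x,y)\le W_{ij}\le W_{\sigma e^{2\eta}}(x,y).
\end{equation}
\end{lemma}

\begin{proof}
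The number $n$ of samples in the chart is binomial with mean $N|Q|$. Given $n$, their images are i.i.d.\ uniform on $Q$. Take $\omega$ independent of $n$, and let $r_0/\hh$ be the $(n+1)$-th smallest sup norm of a point of $\omega$. Then $\hh\omega\cap Q$ also consists of $n$ i.i.d.\ uniform points, which gives the coupling. The variable $|Q|\hh^{-d}k/\alpha_d=N|Q|(h/\hh)^d$ is a sum of $n+1$ independent standard exponentials, so $\hh/h\to1$.

Since $\max_iR_i\to0$, the $k$ nearest neighbors of each $x_i\in O$ lie in the chart. By \eqref{eq:chart}, the $k$NN distance of $\hh x$ within $\hh\omega\cap Q$ is within a factor $e^{\pm\eta}$ of $p(o)^{1/d}R_i$. It is smaller than the distance to $\partial Q$, so it equals $\hh R(x)$. The bounds on $W_{ij}$ follow because $\phi$ is monotone and homogeneous.
\end{proof}

The couplings for different charts are taken conditionally independent given the sample. In a chart we write
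\[
\sumO_xF(x)=\frac{\alpha_d\hh^d}k\sum_{x\in\omega,\ \hh x\in O}F(x),\qquad
E_{\sigma'}(u;O)=\sumO_x\frac1{2k}\sum_{y:\ \hh y\in O}W_{\sigma'}(x,y)\Big(\frac{u(y)-u(x)}{\hh}\Big)^2 .
\]
The weight $\alpha_d\hh^d/k$ equals $(1+o(1))/N$. Hence the part of $\sE_N(u)$ that comes from pairs in $O$ lies between $E_{\sigma e^{-2\eta}}(u;O)$ and $E_{\sigma e^{2\eta}}(u;O)$, up to a factor $1+o(1)$. Note that $e^{2\eta}<2$.

For fixed $k$, the limit \eqref{eq:ergodic} is almost sure, so it holds in probability with the random scale $\hh$ in place of $\epsilon$. Treating $F^+$ and $F^-$ separately, we obtain for cubes $O\Subset Q$ and $g\in C(\bar O)$
\begin{equation}\label{eq:avg}
\sumO_xg(\hh x)F(\omega-x)\to\E_0F\int_Og .
\end{equation}
When $k\to\infty$, the same holds for functions $F=F_k$ that converge in $L^1(\PP_0)$ to a constant, with that constant in place of $\E_0F$. Indeed, for constant $F$ it is the law of large numbers for the sample. The remainder is handled by the Mecke formula and Markov's inequality on the deterministic cube $2Q/h$. We use only countably many $F$. By approximation, \eqref{eq:avg} then holds along a regular sequence for all $g$ and $O$ at once.

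\section{Proofs in Section \ref{sec:main}}\label{app:main}

\subsection{Step 1: compactness and the Sobolev inequality}\label{app:step1}

Fix a chart and cubes $O\Subset O'\Subset Q$. Let $\delta=1/(3\sqrt d)$, and divide $\R^d$ into cells $C_z=\delta(z+[0,1)^d)$, $z\in\Z^d$. Let $n_z$ be the number of points of $\omega$ in $C_z$. Call $z$ \emph{good} if $n_z\ge\frac12\E n_z$ and the concentric cube of side $3\delta$ contains at most $k$ points. Every point of a good cell has $R\ge\delta$.

The larger cube has diameter one, so it contains at most $k/2$ points on average. By the Chernoff bound, a cell is bad with probability at most $e^{-ck}$ for large $k$. After decreasing $c$ this holds for all $k\ge1$, because for each $k$ a cell is good with positive probability. Let $z^*$ be the good index nearest to $z$ in sup norm, with ties broken lexicographically, and let $\ell_z=|z-z^*|_\infty$. The cells indexed by $z+3\Z^d$ are good independently. Hence, with $c_1=c_1(d)$,
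\begin{equation}\label{eq:ell}
\PP(\ell_z\ge t)\le e^{-c_1kt^d},\qquad t=1,2,\dots
\end{equation}
The number of other points in a ball of radius $t$ is Poisson with mean $kt^d$, so
\begin{equation}\label{eq:smallR}
\PP_0(R(0)\le t)\le(kt^d)^k/k!\le(et^d)^k .
\end{equation}
For $x\in\omega\cap C_z$, put
\[
\kappa_z=(1+\ell_z)^{d+1}\exp\Big(\Big(\frac{2(1+\ell_z)}{\sigma\delta}\Big)^\tau\Big),\qquad
\Lambda_x=\exp\Big(\Big(\frac{2(1+\ell_z)}{\sigma\delta\,\phi(1,R(x)\wedge1)}\Big)^\tau\Big).
\]
Call $x$ \emph{loose} if $\Lambda_x>1/h$. In the next lemma, cells and points range over the deterministic cube $2Q/h$. It meets $O(N/k)$ cells, and w.h.p.\ it contains $Q/\hh$.

\begin{lemma}\label{lem:loose}
There is $c_0=c_0(d,\tau)>0$ such that the following hold if $\limsup\Theta_N(0)<c_0$.

(i) The sums $h^d\sum_z\kappa_z^{2d}$ and $h^d\sum_z(n_z/k)^n$, $n\ge1$, are tight. In probability, $h\max_z\ell_z\to0$ and the number of loose points is $o(N)$.

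(ii) If also $\limsup\Theta_N(s)<c_0$, then the number of loose points divided by $N^{1-s}$ is tight.
\end{lemma}

\begin{proof}
(i) Let $\ell_*=(2T/c_1)^{1/d}$. By \eqref{eq:ell}, $\PP(\ell_z>\ell_*)\le N^{-2}$. So $\max_z\ell_z\le\ell_*$ w.h.p., and $h\ell_*\to0$. We claim that $\E[\kappa_z^{2d};\ell_z\le\ell_*]\le C$. For $\tau<d$ this follows directly from \eqref{eq:ell}. For $\tau\ge d$ and $1\le t\le\ell_*$,
\[
\sigma^{-\tau}t^\tau\le\sigma^{-\tau}\ell_*^{\tau-d}t^d=(2/c_1)^{\tau/d-1}\,\Theta_N(0)\,kt^d .
\]
If $c_0$ is small, the exponential factor in $\kappa_z^{2d}$ is thus at most $e^{c_1kt^d/2}$ when $\ell_z=t$, and \eqref{eq:ell} again gives the claim. The moments of $n_z/k$ are bounded. Markov's inequality gives both tightness statements.

For a fixed large integer $t$, $\Lambda_x$ is bounded when $\ell_z<t$ and $R(x)\ge1/t$. By \eqref{eq:ell}, \eqref{eq:smallR} and Cauchy--Schwarz, the expected number of other points is at most $CN(e^{-c_1t^d/2}+t^{-d})$. Let $N\to\infty$ and then $t\to\infty$.

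(ii) By \eqref{eq:smallR}, the expected number of points with $R(x)\le e^{-1/d}e^{-sT/d}$ is $O(N^{1-s})$. On the event $\max_z\ell_z\le\ell_*$, every other point satisfies
\[
\log\Lambda_x\le C(d,\tau)\bigg(\frac{1+\ell_*}{\sigma\,\phi(1,e^{-sT/d})}\bigg)^\tau .
\]
If $T\le1$, the right side is bounded. If $T>1$, it is at most $C(d,\tau)\Theta_N(s)\log N$, while $\log(1/h)\ge(\log N)/(2d)$ for large $N$. So for small $c_0$ and large $N$, these points are not loose.
\end{proof}

From now on we work along a regular sequence. Let $Z$ be the box of indices $z$ such that $\hh C_z$ meets $O$. For large $N$, we have $\hh C_{z^*}\subset O'$ for all $z\in Z$. For a function $u$ on the points, let $\bar u_z$ be its mean over $\omega\cap C_{z^*}$. We also regard $\bar u$ as a function that is constant on each cell. Write $|\bar u|_q=(\hh^d\sum_{z\in Z}|\bar u_z|^q)^{1/q}$. Define $|\nabla\bar u|_q$ in the same way from the quotients $(\bar u_z-\bar u_{z'})/\hh$ over adjacent $z,z'\in Z$. Let
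\[
q_1=\frac{4d}{2d+1},\qquad q_2=\frac{4d}{2d-1}.
\]

\begin{lemma}\label{lem:coarse}
For all $u$, with $E=E_{\sigma/2}(u;O')$,
\begin{gather}
\min_c|\bar u-c|_{q_2}\le C|\nabla\bar u|_{q_1}\le CE^{1/2},\label{eq:coarse1}\\
\sumO_x\mathbf 1_{\{x\text{ not loose}\}}|u(x)-\bar u(x)|^2\le ChE.\label{eq:coarse2}
\end{gather}
\end{lemma}

\begin{proof}
If $z,z'$ are adjacent, then $\ell_{z'}\le\ell_z+1$. So points of $C_{z^*}$ and $C_{z'^*}$ are within distance $\sqrt d\,\delta(2\ell_z+3)\le1+\ell_z$. Both cells contain at least $ck$ points, all with $R\ge\delta$. By Jensen's inequality,
\[
\kappa_z^{-1}|\bar u_z-\bar u_{z'}|^2\le\frac C{k^2(1+\ell_z)^{d+1}}\sum_{x\in\omega\cap C_{z^*}}\ \sum_{y:\ \hh y\in O'}W_{\sigma/2}(x,y)(u(x)-u(y))^2 .
\]
For each index $w$, we have $\sum_{z:\,z^*=w}(1+\ell_z)^{-d-1}\le\sum_z(1+|z-w|_\infty)^{-d-1}\le C$. Summing over adjacent pairs gives $\hh^{d-2}\sum\kappa_z^{-1}|\bar u_z-\bar u_{z'}|^2\le CE$. Since $q_1/(2-q_1)=2d$, H\"older's inequality and Lemma \ref{lem:loose}(i) give $|\nabla\bar u|_{q_1}\le CE^{1/2}$. The other inequality in \eqref{eq:coarse1} is the Sobolev--Poincar\'e inequality on a discrete box, which applies because $1/q_1-1/q_2<1/d$.

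For $x\in\omega\cap C_z$ and $y\in\omega\cap C_{z^*}$, we have $|x-y|\le1+\ell_z$ and $\phi(R(x),R(y))\ge\delta\,\phi(1,R(x)\wedge1)$. Thus $W_{\sigma/2}(x,y)\ge1/\Lambda_x$, and
\[
|u(x)-\bar u_z|^2\le\frac{C\Lambda_x}k\sum_{y\in\omega\cap C_{z^*}}W_{\sigma/2}(x,y)(u(x)-u(y))^2 .
\]
Summing over the points with $\Lambda_x\le1/h$ gives \eqref{eq:coarse2}.
\end{proof}

There are $o(N)$ loose points, and $h^d\sum_z(n_z/k)^2$ is bounded. Hence \eqref{eq:coarse2} and Cauchy--Schwarz give, for continuous $g$ (evaluated at $\hh\delta z$ in the norm on the right),
\begin{equation}\label{eq:measure}
\sumO_x|u(x)-g(\hh x)|\wedge1\le C|\bar u-g|_2+C(hE)^{1/2}+o(1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sob}]
We use the finite cover. In each of its charts, $E_{\sigma/2}(u;O')\le2\sE_N(u)$ for large $N$.

(i) The functions $\bar u_N$ are uniformly bounded. By \eqref{eq:coarse1} and the Rellich theorem, applied to their multilinear interpolants, a subsequence converges in $L^2(O)$ to some $f$. By \eqref{eq:measure}, $u_N\to f$ on $O$. The limits agree on overlaps, by uniqueness.

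(ii) In each chart, impose the linear condition $u(x)=\bar u(x)$ at each loose point in $O$. By Lemma \ref{lem:loose}(ii), these are $O(N^{1-s})$ conditions. If they hold, then \eqref{eq:coarse2} and $h\le CN^{-\zeta/d}$ give
\[
\|(u-\bar u)\mathbf 1_O\|_r\le N^{1/2-1/r}\|(u-\bar u)\mathbf 1_O\|_2\le C\,\sE_N(u)^{1/2}.
\]
Since $r<q_2$, H\"older's inequality and the bounds on $n_z/k$ give $\|(\bar u-c)\mathbf 1_O\|_r\le C|\bar u-c|_{q_2}$. So $\|(u-c_O)\mathbf 1_O\|_r\le C\sE_N(u)^{1/2}$ for some constant $c_O$. Two overlapping cubes share a positive proportion of the samples, so their constants differ by at most $C\sE_N(u)^{1/2}$. As $\sM$ is connected, \eqref{eq:sob} follows.
\end{proof}

\subsection{Step 2: convergence of the forms}

Throughout this subsection, $\limsup\Theta_N(0)<c_0$.

For fixed $k$ we need the corrector. Let $\sH_{\sigma'}$ be the Hilbert space of functions $G(\omega,y)$ with finite norm
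\[
\|G\|_{\sigma'}^2=\frac1{2k}\E_0\sum_yW_{\sigma'}(0,y)G(\omega,y)^2 .
\]
For bounded $\chi$, let $\nabla\chi(\omega,y)=\chi(\omega-y)-\chi(\omega)$. For $x,y\in\omega$, abbreviate $G(x,y)=G(\omega-x,y-x)$. Suppose that $G$ lies in the closure of the affine space $\{y^l+\nabla\chi\}$. All weights are positive, so an approximating subsequence converges almost surely at every pair. Hence almost surely
\begin{equation}\label{eq:potential}
G(x,y)=v(y)-v(x)\quad\text{for some }v:\omega\to\R .
\end{equation}
Let $\Psi^l$ be the element of least norm in this closure, and $\Psi=(\Psi^1,\dots,\Psi^d)$. Each $\Psi^l$ is orthogonal to every $\nabla\chi$. The quadratic form $\|\xi\cdot\Psi\|_{\sigma'}^2=\inf_\chi\|\xi\cdot y+\nabla\chi\|_{\sigma'}^2$ is rotation invariant in $\xi$. Therefore
\begin{equation}\label{eq:iso}
\langle\Psi^l,y^j\rangle_{\sigma'}=\langle\Psi^l,\Psi^j\rangle_{\sigma'}=a(\sigma')\mathbf 1_{\{l=j\}}.
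\end{equation}
By the Mecke formula, $\E_0\sum_y$ is invariant under $(\omega,y)\mapsto(\omega-y,-y)$. Since $\Psi^l$ is antisymmetric, $\langle\Psi^l,\nabla\chi\rangle_{\sigma'}=-k^{-1}\E_0[\chi\sum_yW_{\sigma'}\Psi^l]$. This vanishes for all $\chi$, so almost surely
\begin{equation}\label{eq:divfree}
\sum_yW_{\sigma'}(x,y)\Psi(x,y)=0\qquad\text{for all }x\in\omega .
\end{equation}

\begin{lemma}\label{lem:liminf}
Let $\sigma'\in[\sigma/2,\sigma]$. If $u_N\to f$ on a cube $O\Subset Q$, then in chart coordinates
\[
\liminf E_{\sigma'}(u_N;O)\ge a(\sigma')\int_O|\nabla f|^2 .
\]
The integral is $+\infty$ if $f\notin H^1(O)$, and $0\cdot\infty=0$.
\end{lemma}

\begin{proof}
\underline{Fixed $k$.} Write $W=W_{\sigma'}$. For $F\in C_c^\infty(O;\R^d)$, consider the antisymmetric function
\[
J(x,y)=\tfrac12\big(F(\hh x)+F(\hh y)\big)\cdot\Psi(x,y).
\]
Expanding a square gives $E_{\sigma'}(u_N;O)\ge2I_N-B_N$, where
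\[
B_N=\sumO_x\frac1{2k}\sum_{\hh y\in O}WJ^2,\qquad
I_N=\sumO_x\frac1{2k}\sum_{\hh y\in O}WJ\,\frac{u_N(y)-u_N(x)}{\hh}
=-\sumO_x\frac{u_N(x)}{k\hh}\sum_{\hh y\in O}WJ .
\]
By convexity and symmetry, $B_N\le\sumO_x\frac1{2k}\sum_yW(F(\hh x)\cdot\Psi)^2$. This tends to $a(\sigma')\int|F|^2$ by \eqref{eq:avg} and \eqref{eq:iso}.

Let $\Gamma=\sum_yW(0,y)|\Psi||y|^2$ and $A^{lj}=\frac1{2k}\sum_yW(0,y)\Psi^ly^j$. Both are in $L^1(\PP_0)$, by Cauchy--Schwarz and Lemma \ref{lem:mom}(ii). If $\hh y\notin O$, then $F$ and $\nabla F$ vanish at $\hh y$, so $|J|\le C\hh^2|y-x|^2|\Psi|$. We may thus extend the inner sum in $I_N$ to all $y$, with error $O(\hh^2\Gamma(\omega-x))$. By \eqref{eq:divfree}, we may then replace $J$ by $\frac12(F(\hh y)-F(\hh x))\cdot\Psi$. Taylor's formula gives
\[
\frac1{k\hh}\sum_{\hh y\in O}WJ=\sum_{l,j}\partial_jF^l(\hh x)A^{lj}(\omega-x)+O(\hh\,\Gamma(\omega-x)).
\]
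The last term contributes $o(1)$ to $I_N$, since $u_N$ is bounded. Replacing $u_N$ by a continuous $g$ with the same bound changes $I_N$ by at most
\[
CM\sumO_x|u_N-g|+C\sumO_x|A|\mathbf 1_{\{|A|>M\}}+o(1)
\]
for every integer $M$. Use \eqref{eq:avg} and \eqref{eq:iso}, and let $g\to f$ and then $M\to\infty$. We obtain $I_N\to-a(\sigma')\int f\operatorname{div}F$. The supremum over $F$ of $\int(-2f\operatorname{div}F-|F|^2)$ is $\int_O|\nabla f|^2$, which proves the claim.

\underline{The case $k\to\infty$.} We may assume that the energies converge to a finite limit. Fix a cube $O_1\Subset O$. Apply Appendix \ref{app:step1} on a cube between $O_1$ and $O$, with $O$ in the role of $O'$. There $|\nabla\bar u_N|_{q_1}$ is bounded, and $\bar u_N\to f$ in $L^2$ by compactness, \eqref{eq:measure} and uniqueness of limits.

Fix $n\ge2$ and divide each cell into subcells of side $\delta/n$. Call a subcell \emph{typical} if it lies in a good cell, contains at least $1-1/n$ times its expected number of points, and all its points have $R\ge1-1/n$. The last condition holds if the concentric ball of radius $1-1/(2n)$ contains at most $k$ points. Since $k\to\infty$, the proportion of typical subcells tends to one. Let $u_N^\sharp$ be the mean of $u_N$ on each typical subcell, and $\bar u_N$ elsewhere. The weights within a good cell are bounded below, so $\|u_N^\sharp-\bar u_N\|_{L^2}\le C_nh$.

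For $y\in(\delta/n)\Z^d$, the function $\Delta_y=(u_N^\sharp(\cdot+\hh y)-u_N^\sharp)/\hh$ is therefore bounded in $L^{q_1}(O_1)$. It converges to $y\cdot\nabla f$ in distributions, and hence weakly. So does $\mathbf 1_y\Delta_y$, where $\mathbf 1_y$ indicates that both subcells involved are typical. Jensen's inequality on pairs of typical subcells gives, for any finite set of $y$ and large $N$,
\[
E_{\sigma'}(u_N;O)\ge\frac{(1-1/n)^2}{2\alpha_d}\Big(\frac\delta n\Big)^d\sum_y
\exp\Big(-\Big(\frac{|y|+1/n}{\sigma'(1-1/n)}\Big)^\tau\Big)\int_{O_1}\mathbf 1_y\Delta_y^2 .
\]
By weak lower semicontinuity, the $\liminf$ of the last integral is at least $\int_{O_1}(y\cdot\nabla f)^2$. Now include all $y$, and let $n\to\infty$ and $O_1\uparrow O$.
\end{proof}

The comparison \eqref{eq:sandwich} changes $\sigma$ slightly, so we need the continuity of $a$. This requires an argument, because the ratios $W_\sigma/W_{\sigma'}$ are unbounded for $\sigma'<\sigma$.

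\begin{lemma}\label{lem:cont}
We have $a(\sigma/2)>0$, and the nondecreasing function $a(\cdot)$ is continuous at $\sigma$.
\end{lemma}

\begin{proof}
Only fixed $k$ needs proof. Work in one chart. For bounded $\chi$, let $u_\chi(x)=\hh(x^1+\chi(\omega-x))$. Since $h\max\ell_z\to0$, $\bar u_\chi$ converges uniformly to the coordinate function $y^1$. By \eqref{eq:coarse1} and \eqref{eq:avg},
\[
0<\min_c\|y^1-c\|_{L^2(O)}\le C\|y^1+\nabla\chi\|_{\sigma/2},
\]
with $C$ independent of $\chi$. Applied to a minimizing sequence, this gives $a(\sigma/2)>0$.

By \eqref{eq:a}, $a(\cdot)$ is an infimum of continuous nondecreasing functions, so it is right continuous. For left continuity, take $\sigma_n\uparrow\sigma$ and $\chi_n$ with $\|y^1+\nabla\chi_n\|_{\sigma_n}^2\le a(\sigma-)+1/n$. A subsequence of $y^1+\nabla\chi_n$ has a weak limit $G$ in $\sH_{\sigma/2}$, which lies in the closure of $\{y^1+\nabla\chi\}$ in that space. For $\sigma'<\sigma$, the functional $\|\cdot\|_{\sigma'}^2$ is convex and lower semicontinuous on $\sH_{\sigma/2}$. So $\|G\|_{\sigma'}^2\le a(\sigma-)$, and monotone convergence gives $\|G\|_\sigma^2\le a(\sigma-)$.

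Let $v$ be the potential of $G$ in \eqref{eq:potential}. By \eqref{eq:coarse1} applied to $\hh v-u_\chi$, and by \eqref{eq:avg},
\[
\limsup_N\min_c|\hh\bar v-y^1-c|_2\le C\|G-y^1-\nabla\chi\|_{\sigma/2}.
\]
The right side can be made arbitrarily small. By \eqref{eq:measure}, there are constants $c_N$ with $\sumO_x|\hh v(x)-c_N-\hh x^1|\wedge1\to0$. Let $u_N$ be $\hh v-c_N$ truncated to $[-r_0,r_0]$. Then $u_N\to y^1$ on $O$, and truncation does not increase the energy. Lemma \ref{lem:liminf} and \eqref{eq:avg} give
\[
a(\sigma)|O|\le\liminf E_\sigma(\hh v;O)\le|O|\,\|G\|_\sigma^2\le a(\sigma-)|O|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
Lemmas \ref{lem:mom} and \ref{lem:cont} give $a,b\in(0,\infty)$.

(i) Since $\|\pi\|_2$ is bounded, it suffices to show that $\langle g,1\rangle_\pi\to\langle g,1\rangle$ for continuous $g\ge0$. Take an $\eta$-packing. The samples outside its cubes $O$ contribute at most $C\eta^{1/2}+o(1)$. For $x_i\in O$, the part of $D_i/k$ that comes from outside $O'$ is at most $C_\eta hS_i$. In the Poisson model, the corresponding part is at most $C_\eta hk^{-1}\sum_yW_{2\sigma}(x,y)|y-x|$. By Lemma \ref{lem:mom}, both have vanishing average, also after multiplication by $\hrho_i^2$ or $R(x)^2$. By \eqref{eq:sandwich}, \eqref{eq:avg} and Lemma \ref{lem:mom}(iii), the contribution of $O$ therefore lies, up to $o(1)$, between the two numbers
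\[
e^{\pm C\eta}\,b(\sigma e^{\pm2\eta})\int_Og\,p^{1-2\beta/d}dV .
\]
The function $b(\cdot)$ is continuous by dominated convergence. Let $\eta\to0$.

(ii) Lemmas \ref{lem:liminf} and \ref{lem:cont}, applied on the finite cover, show that $f\in H^1(\sM)$. On an $\eta$-packing, Lemma \ref{lem:liminf} and \eqref{eq:change} give
\[
\liminf\sE_N(u_N)\ge e^{-C\eta}a(\sigma e^{-2\eta})\int_{\bigcup O}|\nabla f|^2p^{1-2/d}dV .
\]
Let $\eta\to0$ and use Lemma \ref{lem:cont}.

(iii) Let $\epsilon'>0$. For fixed $k$, approximating $\Psi$ gives a bounded $\chi=(\chi^1,\dots,\chi^d)$ with $\|\xi\cdot(y+\nabla\chi)\|_\sigma^2\le(a+\epsilon')|\xi|^2$ for all $\xi$. For small $\eta$, the same holds with $\sigma e^{2\eta}$ and $2\epsilon'$ in place of $\sigma$ and $\epsilon'$. For $k\to\infty$, take $\chi=0$. Take an $\eta$-packing. If $x_i$ lies in one of its cubes $O'$ and has image $\hh x$, set
\[
(P_Nf)_i=f(x_i)+\hh\,\nabla\tilde f(\hh x)\cdot\chi(\omega-x).
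\]
Otherwise set $(P_Nf)_i=f(x_i)$. Then $\|P_Nf-f\|_\infty\to0$, and
\[
|(P_Nf)_i-(P_Nf)_j|\le C_\chi\|\nabla f\|_\infty h(1+t_{ij}),
\]
with $C_\chi$ independent of $\eta$. Since $\|S\|_2$ is bounded, the pairs with $x_i\notin\bigcup O$ or $t_{ij}>M$ contribute at most $C_\chi\|\nabla f\|_\infty^2(\eta^{1/2}+1/M)+o(1)$ to $\sE_N(P_Nf)$. For large $N$, each remaining pair lies in a single $O'$, and uniformly over these pairs
\[
\frac{(P_Nf)_j-(P_Nf)_i}{\hh}=\nabla\tilde f(\hh x)\cdot\big(y-x+\chi(\omega-y)-\chi(\omega-x)\big)+o(1).
\]
By \eqref{eq:sandwich}, \eqref{eq:avg} and Lemma \ref{lem:mom}(iii), they contribute at most $(a+2\epsilon')\sum_O\int_O|\nabla\tilde f|^2+o(1)$. Let $M\to\infty$ and use \eqref{eq:change}. The claim follows by choosing first $\epsilon'$ and then $\eta$ small.
\end{proof}

\subsection{Step 3: uniform convergence of eigenvectors}

\begin{proof}[Proof of Lemma \ref{lem:sup}]
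For $t>0$ let $w=(v-g-t)_+$, and let $\nu=\nu(t)$ be the proportion of samples with $w>0$. If $\nu\le1/2$, then $|c|\le2\|w-c\|_r$ for every constant $c$, so \eqref{eq:sob} gives $\|w\|_r\le C\sE_N(w)^{1/2}$. Writing $\sE_N(\cdot,\cdot)$ for the bilinear form, we have
\[
\sE_N(w)\le\sE_N(v-g,w)\le\bar\lambda\|w\|_\pi^2+\bar\lambda(t+\|g\|_\infty)\langle1,w\rangle_\pi+|\sE_N(g,w)| .
\]
Define $\vartheta>0$ by $1/r=1/2-2\vartheta$. H\"older's inequality and Lemma \ref{lem:mom}(i) give
\[
\|w\|_\pi\le C\nu^\vartheta\|w\|_r,\qquad\langle1,w\rangle_\pi\le C\nu^{1/2}\|w\|_r,
\]
\[
|\sE_N(g,w)|\le C\|S\mathbf 1_{\{w>0\}}\|_1^{1/2}\sE_N(w)^{1/2}\le C\nu^{1/2-\vartheta}\sE_N(w)^{1/2}.
\]
For small $\nu$ the term $\bar\lambda\|w\|_\pi^2$ can be absorbed, and we obtain $\|w\|_r\le C(1+t)\nu^{1/r+\vartheta}$. Let $t_n=(2-2^{-n})t_0$. Markov's inequality gives
\[
\nu(t_{n+1})\le\Big(\frac{C(1+2t_0)}{t_0}\Big)^r2^{r(n+1)}\,\nu(t_n)^{1+r\vartheta}.
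\]
If $\nu(t_0)$ is small enough, induction gives $\nu(t_n)\le2^{-n/\vartheta}\nu(t_0)$. Hence $\nu(2t_0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix a regular sequence. Apply $P_N$ to the span of the first $j$ eigenfunctions of $\sL$. On this finite-dimensional space, the limits in Proposition \ref{prop:gamma}(i) and (iii) are uniform on the unit sphere. The min-max principle and $\epsilon\to0$ give $\limsup\lambda_{N,j}\le\lambda_j$.

By H\"older's inequality $\|\cdot\|_\pi\le C\|\cdot\|_r$, and $\|1\|_\pi$ is bounded below. So \eqref{eq:sob} implies $\|u\|_r\le C(\sE_N(u)^{1/2}+\|u\|_\pi)$, and $\|v_{N,j}\|_r$ is bounded. Apply Lemma \ref{lem:sup} to $\pm v_{N,j}$, with $g=0$ and a large $t_0$. It shows that $\|v_{N,j}\|_\infty$ is bounded.

By Propositions \ref{prop:sob} and \ref{prop:gamma}, along a subsequence $v_{N,j}\to\psi_j$ for $j\le l$, where the $\psi_j$ are orthonormal and $\sE(\psi_j)\le\liminf\lambda_{N,j}\le\lambda_j$. Suppose that $\psi_1,\dots,\psi_{j-1}$ are eigenfunctions for $\lambda_1,\dots,\lambda_{j-1}$. Then orthogonality gives $\sE(\psi_j)\ge\lambda_j$, with equality only for an eigenfunction. By induction, $\sL\psi_j=\lambda_j\psi_j$ and $\lambda_{N,j}\to\lambda_j$.

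Finally, for each $t_0>0$, the proportion of samples with $|v_{N,j}-\psi_j|>t_0$ tends to zero. Lemma \ref{lem:sup}, applied to $\pm v_{N,j}$ with $g=\pm\psi_j$, gives $\|v_{N,j}-\psi_j\|_\infty\le2t_0$ for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}

Since $\phi(1,t)\ge t$ for $t\le1$, the hypothesis forces $T\to\infty$. In particular $k\le\log N$ for large $N$. Put $t=e^{-sT/d}$, so that $t^{dk}=N^{-s}$, and put $H=N^{\epsilon/(8d)}$. We use the Poisson model of one $\frac14$-chart.

\underline{Traps.} Let $\ell$ be a positive multiple of $16$, to be chosen, and let $B_j=[-2^j\ell,2^j\ell)^d$. Let $J$ be the least integer with $2^J\ell\ge H$. Tile each shell $B_{j+1}\setminus B_j$, $0\le j<J$, by cubes of side $16\cdot2^j$. A shell has at most $\ell^d$ tiles. We say that $B_J$ is a \emph{trap} if
\begin{itemize}
\item[(a)] $B_0$ contains exactly $k+1$ points, which lie in the unit ball and have diameter at most $t$;
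\item[(b)] every tile contains at least $k+1$ points.
\end{itemize}
The points in (a) form the \emph{core}. To bound the probability of (a), place one point in the ball of radius $1/2$ and the others within $t/2$ of it. This gives
\[
\PP(\mathrm a)\ge e^{-k(2\ell)^d/\alpha_d}\,\frac{k^{k+1}}{(k+1)!}\,2^{-d}(t/2)^{dk}.
\]
A tile in shell $j$ contains at least $8\cdot2^jk$ points on average. By Chebyshev's inequality it violates (b) with probability at most $2^{-j}/4$. So $\PP(\mathrm b)\ge\prod_j(1-2^{-j}/4)^{\ell^d}\ge e^{-\ell^d}$. The two events are independent, and $k^{k+1}/(k+1)!\ge1/2$. Hence a trap has probability at least $N^{-s}e^{-C_1k\ell^d}$, with $C_1=C_1(d)$.

Choose the largest $\ell$ with $C_1\ell^d\le\epsilon T/2$. Then $\ell\ge c(d,\epsilon)T^{1/d}$, and the probability is at least $N^{-s-\epsilon/2}$. The cube $Q/(4h)$ contains at least $cN/(kH^d)\ge N^{1-\epsilon/4}$ disjoint translates of $B_J$, and these are traps independently. So w.h.p.\ there are at least $N^{1-s-\epsilon}$ traps. When $\hh\le2h$ they all lie over $Q/2$, where \eqref{eq:sandwich} holds.

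\underline{Edges leaving a core.} Let $x$ be in a core and $y$ in shell $j$ of its trap. Then $R(x)\le t$, $R(y)\le16\sqrt d\,2^j$ and $|x-y|\ge2^{j-1}\ell$. Therefore $\phi(R(x),R(y))\le16\sqrt d\,2^j\phi(1,t)$, and
\[
W_{2\sigma}(x,y)\le\exp\Big(-\Big(\frac\ell{64\sqrt d\,\sigma\phi(1,t)}\Big)^\tau\Big)\le N^{-c_2\Theta_N(s)},\qquad c_2=c_2(d,\tau,\epsilon)>0 .
\]
A sample outside the trap is at distance at least $chH$ from the core. W.h.p.\ $\max_i\hrho_i\le H^{1/2}$, so its affinity to a core sample is at most $\exp(-cH^{\tau/2})$. Take $C_0=(A+10)/c_2$. Then w.h.p.\ every edge leaving a core has weight at most $N^{-A-10}$.

\underline{Rayleigh quotients.} Since $\ell\to\infty$, the $k$ nearest neighbors of a core sample are the other members of its core. Two members therefore satisfy $\|x_i-x_j\|\le\min(R_i,R_j)$, so $D_i/k\ge e^{-\sigma^{-\tau}}$. By a union bound, w.h.p.\ no two samples are closer than $N^{-3}$. Thus $\pi_i\ge cN^{-6}$ on the cores. If $u$ is constant on each core and zero elsewhere, then
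\[
\sE_N(u)\le\frac{2N^{-A-10}}{kh^2}\sum_iu_i^2\le CN^{-A-1}\|u\|_\pi^2,
\]
where we used $h^{-2}\le CN^2$. These vectors form a space of dimension at least $N^{1-s-\epsilon}$. The min-max principle completes the proof.\qed

\section{Proofs in Section \ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Fix a regular sequence.

(i) The vector $u_N=(I+L_N)^{-1}g$ minimizes $\sE_N(u)+\|u-g\|_\pi^2$. It has bounded energy, and $\|u_N\|_\infty\le\|g\|_\infty$ by the maximum principle. The function $f=(I+\sL)^{-1}g$ is $C^1$ and is the unique minimizer of the limiting functional. Compare $u_N$ with $P_Nf$. Propositions \ref{prop:sob}(i) and \ref{prop:gamma} show that every subsequential limit of $u_N$ equals $f$, and hence that $\|u_N-f\|_\pi\to0$.

The resolvents are contractions and $f$ is continuous, so by iteration the same convergence holds for every polynomial in the resolvent. On $[0,\infty)$, the function $e^{-t\lambda}$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. The claim follows from the spectral theorem and Proposition \ref{prop:gamma}(i), since $e^{-t\sL}g$ is continuous.

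(ii) Let $v=v_{N,l}$. We have $\sE_N(\arctan v)\le\lambda_{N,l}\to0$. By Propositions \ref{prop:sob}(i) and \ref{prop:gamma}(ii), $\arctan v$ converges to a constant along a subsequence. So $v$ converges in empirical measure to some $c\in[-\infty,\infty]$. Since $\|\pi\|_2$ is bounded, a set of $o(N)$ samples has vanishing $\pi$-mass. Hence $\|v\|_\pi=1$ forces $c$ to be finite, and Cauchy--Schwarz on the exceptional set gives $\langle v,1\rangle_\pi\to c\langle1,1\rangle$. The left side is zero, so $c=0$.

(iii) Intersect the subspace of Proposition \ref{prop:sob}(ii) with $\{u:\langle u,1\rangle_\pi=0\}$. The resulting space has codimension $O(N^{1-s})$, and on it
\[
\|u\|_\pi=\min_c\|u-c\|_\pi\le C\min_c\|u-c\|_r\le C\,\sE_N(u)^{1/2}.
\]
The max-min principle shows that $\lambda_{N,l}$ is bounded away from zero for $l=\lceil N^{1-s+\epsilon}\rceil$.
\end{proof}

\end{document}
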